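\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\rmax}{\rho_S^{\max}}
\newcommand{\rmin}{\rho_S^{\min}}

\title{Attainable ranges of Spearman's rho:\\ sharp bounds and the extremal role of zero inflation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how narrow and how asymmetric the attainable range of Spearman's rho can be when the
margins have ties, and answer with sharp inequalities that hold for all margins. Zero inflation is
the extremal pattern of ties when the mass at zero is at least $(\sqrt5-1)/2$. For lighter ties
we obtain an explicit curve, reached exactly by a sequence of margins built from equal arcs of a circle.
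\end{abstract}

\section{Introduction}

When two random variables have ties, Spearman's rho is confined to an interval $[\rmin,\rmax]$ that
depends on their margins \citep{MT05,Ne07,GN07}. Its endpoints are known for given margins.
\citet{MTZ22} treated the case in which at least one variable is discrete, \citet{A25b} treated
zero-inflated continuous data, and \citet{A25a} treated zero-inflated count data. Parallel results for
Kendall's tau are due to \citet{DL05}, \citet{DM17} and \citet{PHZ23}. The interval can be far from
$[-1,1]$. In the insurance example of \citet{A25a} it is $[-0.016,\,0.17]$, which is both short and
strongly asymmetric.

In this paper, we turn the problem around and ask which intervals can occur at all. How short can the
range be for a given amount of ties? How much does one endpoint restrict the other? Is zero inflation
the worst case? The formulas for given margins do not settle these questions, since they depend on how
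all the jumps of the two distribution functions interlace. The standard general estimate is an upper bound
on $|\rho_S|$ from the Cauchy--Schwarz inequality \citep{Ne07}. We know of no general lower bound on
$\rmax$ or $|\rmin|$, and of no inequality between them.

We prove sharp lower bounds in terms of the probabilities of a triple tie, and deduce sharp inequalities
between the two endpoints. These characterize the attainable ranges contained in
$[-(3-\sqrt5),\,3-\sqrt5]\approx[-0.764,0.764]$, where zero-inflated margins give the most asymmetric
ones. For wider ranges, zero inflation ceases to be extremal. There we locate the boundary exactly at
infinitely many points and to within $0.021$ in between. For Kendall's tau, by contrast, zero inflation is
extremal at every level.

Section~\ref{sec:back} fixes the notation and Section~\ref{sec:res} states the results.
Section~\ref{sec:app} applies them to the examples of \citet{A25a}, and Section~\ref{sec:concl} lists what
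remains open. All proofs are in the supplementary material.

\section{Background and notation}\label{sec:back}

Let $(X_i,Y_i)$, $i=1,2,3$, be independent copies of a pair $(X,Y)$ with arbitrary margins $F$ and $G$. We
write
\[
\rho_S=3\,E\bigl[\operatorname{sgn}(X_1-X_2)\operatorname{sgn}(Y_1-Y_3)\bigr],\qquad
t_F=P(X_1=X_2=X_3)=\sum_xP(X=x)^3,
\]
and define $t_G$ likewise. If $F^\circ(x)=\{F(x-)+F(x)\}/2$, then
$\rho_S=12\operatorname{Cov}(F^\circ(X),G^\circ(Y))$ and $12\operatorname{Var}F^\circ(X)=1-t_F$; see
\citet[Section~2]{PWW25}. The Cauchy--Schwarz bound is thus $|\rho_S|\le\sqrt{(1-t_F)(1-t_G)}$.

We call the nonempty open intervals $(F(x-),F(x))$ the \emph{atoms} of $F$, and denote their family by
$\A_F$. For any family $\A$ of disjoint open subintervals of $(0,1)$, let $\mu_\A(u)$ be the midpoint of the
member of $\A$ containing $u$, and let $\mu_\A(u)=u$ if there is none. This function is nondecreasing. Every
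such family belongs to some margin, namely the law of $\mu_\A(U)$ for $U$ uniform on $(0,1)$. For a pair
$(\A,\B)$ of families, called a \emph{configuration}, put
\[
R(\A,\B)=12\int_0^1\mu_\A(u)\mu_\B(u)\,du-3 .
\]
As a multiple of the covariance of two nondecreasing functions of $U$, it is nonnegative. The extremes of
$\rho_S$ occur for the comonotone and countermonotone couplings, so
\begin{equation}\label{eq:R}
\rmax=R(\A_F,\A_G),\qquad -\rmin=R(\A_F,1-\A_G),
\end{equation}
where $1-\A$ is the image of $\A$ under $u\mapsto1-u$. Mixtures of the two couplings give all intermediate
values. We call $[\rmin,\rmax]$ the \emph{attainable range} of $(F,G)$.

A zero-inflated continuous margin has a single atom $(0,p)$. For two such margins with masses $p_1,p_2$ at
zero, \citet[Theorem~3.5]{A25b} obtained
\begin{equation}\label{eq:zi}
\rmax=1-\max\{p_1,p_2\}^3,\qquad
-\rmin=\begin{cases}1-p_1^3-p_2^3,&p_1+p_2\le1,\\ 3(1-p_1)(1-p_2),&p_1+p_2>1.\end{cases}
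\end{equation}
Several extremal margins below have a continuous part. Cutting it into finitely many atoms of length at most
$\eta$ gives a count distribution and moves $\mu_\A$ by at most $\eta/2$. Hence none of our bounds improves
if attention is restricted to count data.

\section{Bounds on the attainable range}\label{sec:res}

In the statements, $R$ stands for either of the numbers $\rmax$ and $-\rmin$. Throughout,
$\varphi=(\sqrt5-1)/2\approx0.618$.

\subsection{Bounds in terms of the probabilities of ties}

\begin{theorem}\label{thm:basic}
Let $t=\max\{t_F,t_G\}$. For all margins,
\begin{gather}
t\ \le\ 1-R\ \le\ \bigl(t_F^{2/3}+t_G^{2/3}\bigr)^{3/2},\label{eq:astroid}\\
1-t\ \le\ \rmax-\rmin\ \le\ 2(1-t).\label{eq:width}
\end{gather}
None of the four inequalities can be improved by a constant factor. For Eq.~\eqref{eq:astroid}, this remains
true when the ratio $t_F/t_G$ is prescribed.
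\end{theorem}

The bound $R\le1-t$, which also gives the right side of Eq.~\eqref{eq:width}, follows at once from
Chebyshev's integral inequality, and we claim no novelty for it. The other two bounds limit how far the range
can shrink. The more heavily tied margin determines the width up to a factor of two. If $t_F=t_G$, the loss
$1-R$ is at most $2t$ for the margins in Eq.~\eqref{eq:zi}, whereas the best constant for general margins is
$2\sqrt2$.

The right side of Eq.~\eqref{eq:astroid} is approached when there are many small atoms. To describe a bound
that is attained, let $m\ge2$ and let $\theta,\alpha\in(0,\pi/2)$ be the unique solution of
\begin{equation}\label{eq:angles}
\cos\theta=\cos^2\alpha,\qquad m\theta+2\alpha=\pi .
\end{equation}
Put $q_m=\sqrt{\cos\theta/(1+\cos\theta)}$, so that $q_2=\varphi$ and $q_m\uparrow1/\sqrt2$. Define
\begin{equation}\label{eq:circ}
I_i=\Bigl(h\bigl((i-\tfrac12)\theta\bigr),\ h\bigl((i-\tfrac12)\theta+2\alpha\bigr)\Bigr),\quad 1\le i\le m,
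\qquad h(v)=\frac12-\frac{\cos v}{2\cos(\theta/2)} .
\end{equation}
These intervals are projections of equal, equally spaced arcs of a circle. Since $\alpha<\theta<2\alpha$,
consecutive intervals overlap and all others are disjoint. The odd-numbered and the even-numbered intervals,
in either order, form the \emph{circular configuration} of order $m$.

\begin{theorem}\label{thm:circ}
For all margins and all $q\in[\varphi,1/\sqrt2)$,
\begin{equation}\label{eq:main}
t_F+t_G+\Bigl(\frac1q-q\Bigr)R\ \ge\ 3q-4q^3 .
\end{equation}
Equality holds if and only if $q=q_m$ for some $m\ge2$ and the configuration representing $R$ in
Eq.~\eqref{eq:R} is circular of order $m$.
\end{theorem}

The circular configuration of order $2$ consists of $(0,\varphi)$ and $(1-\varphi,1)$. It represents
$-\rmin$ for two zero-inflated continuous margins with mass $\varphi$ at zero. From this level of ties onwards,
the lower bound in Eq.~\eqref{eq:zi} is the worst case among all margins.

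\begin{theorem}\label{thm:zi}
Let $p_1,p_2\in[\varphi,1]$. If $t_F\le p_1^3$ and $t_G\le p_2^3$, then
\[
R\ \ge\ 3(1-p_1)(1-p_2).
\]
Equality holds for $R=-\rmin$ and zero-inflated continuous margins with masses $p_1,p_2$ at zero.
\end{theorem}

A threshold is needed. For $0<p<2-\sqrt2\approx0.586$, two margins with one suitably placed interior atom of
mass $p$ give $-\rmin=1-(1+\sqrt2)p^3$, strictly less than the value in Eq.~\eqref{eq:zi}; see
Section~\ref{sec:pf4}.

\subsection{Which intervals are attainable ranges}

The function
\[
\sigma(q)=\frac{q(1-2q^2)(3-2q^2)}{1+q^2}
\]
decreases strictly from $\varphi^3$ to $0$ on $[\varphi,1/\sqrt2]$. We can therefore define a continuous
increasing function $\Psi:[0,1]\to[0,1]$ by
\[
\Psi(1-p^3)=3(1-p)^2\quad(\varphi\le p\le1),\qquad
\Psi\bigl(1-\sigma(q)\bigr)=\frac{3q^2(4q^2-1)}{1+q^2}\quad(\varphi\le q\le1/\sqrt2).
\]
The two arcs meet at $(1-\varphi^3,3\varphi^4)\approx(0.764,0.438)$. Replacing $Y$ by $-Y$ reflects the
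attainable range, so it suffices to consider intervals $[-y,x]$ with $y\le x$.

\begin{theorem}\label{thm:region}
Let $0\le y\le x\le1$.
\begin{enumerate}
\item[(a)] If $[-y,x]$ is an attainable range, then $y\ge\Psi(x)$.
\item[(b)] The converse holds if $x\le1-\varphi^3$. In this case $y=\Psi(x)$ is realized by two zero-inflated
continuous margins with the same mass at zero.
\item[(c)] The converse also holds if $x=1-\sigma(q_m)$ with $m\in\{4,6,8,\dots\}$.
\item[(d)] For every other $x<1$, the interval $[-\Psi(x),x]$ is not an attainable range, but $[-y,x]$ is one
whenever $y\ge\Psi(x)+0.021$.
\end{enumerate}
Moreover, $1+\rmin\le2\sqrt2\,(1-\rmax)$ and $1-\rmax\le2\sqrt2\,(1+\rmin)$ for all margins, and the constant
$2\sqrt2$ is optimal.
\end{theorem}

For example, $m=4$ gives $F=G$ with two atoms, approximately $(0,0.272)$ and $(0.435,0.838)$, and the range
$[-0.773,0.914]$. Equal zero-inflated continuous margins with the same upper endpoint have $\rmin\approx-0.829$.
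A bound that is sharp only along a sequence also occurs between Kendall's tau and Spearman's rho, as
\citet{SPT17} showed for the Durbin--Stuart inequality.

\subsection{Comparison with Kendall's tau}

Let $\tau=E[\operatorname{sgn}(X_1-X_2)\operatorname{sgn}(Y_1-Y_2)]$. Its extremes $\tau^{\max}$ and
$\tau^{\min}$ occur for the same two couplings \citep{DL05,MT05,Ne07}. No threshold appears for this measure.

\begin{proposition}\label{prop:tau}
Write $P(X_1=X_2)=p_1^2$ and $P(Y_1=Y_2)=p_2^2$ with $p_1,p_2\ge0$. Both $\tau^{\max}$ and $-\tau^{\min}$ lie
between
\[
1-p_1^2-p_2^2+(p_1+p_2-1)_+^2\qquad\text{and}\qquad1-\max\{p_1,p_2\}^2 .
\]
For $p\in[0,1]$ and $0\le y\le x=1-p^2$, the interval $[-y,x]$ is an attainable range of $\tau$ if and only if
$y\ge1-2p^2+(2p-1)_+^2$.
\end{proposition}

The two displayed values are those that \citet{DM17} computed for zero-inflated continuous margins. That the
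upper one bounds $\tau$ for discrete margins was noted by \citet{DL05}. The proposition adds that the lower
one is universal too.

\section{Application to zero-inflated count data}\label{sec:app}

Table~\ref{tab} compares our bounds with ranges reported by \citet[Table~S.3]{A25a} for two equal
zero-inflated Poisson margins. Here $\rmax=1-t_F$, and Theorem~\ref{thm:region} gives $\rmin\le-\Psi(1-t_F)$.
Under heavy inflation, the reported ranges are almost as asymmetric as any range can be. In the insurance
example, the upper endpoint $0.17$ alone forces $\rmin\le-0.0108$, against the reported $-0.016$.

\begin{table}[ht]
\centering
\caption{Equal zero-inflated Poisson margins.}\label{tab}
\smallskip
\begin{tabular}{ccccc}
\hline
Poisson mean & Added mass at zero & $1-t_F$ & $-\Psi(1-t_F)$ & Reported range\\ \hline
2&0.2&0.947&$-0.856$&$[-0.89,0.95]$\\
8&0.2&0.986&$-0.961$&$[-0.97,0.99]$\\
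2&0.8&0.434&$-0.090$&$[-0.09,0.43]$\\
8&0.8&0.488&$-0.120$&$[-0.12,0.49]$\\ \hline
\end{tabular}
\end{table}

Theorem~\ref{thm:basic} also controls an approximation used in that paper. Its formulas for the endpoints
contain a term $p_{11}^3\rho_{S_{11}}$, where $p_{11}=P(X>0,Y>0)$ and $\rho_{S_{11}}$ is Spearman's rho given
$X>0,Y>0$. For estimation, $\rho_{S_{11}}$ is replaced by $\pm1$. Under either extreme coupling the conditional
law is again comonotone or countermonotone, and its marginal masses are at most $P(X=x)/p_{11}$ and
$P(Y=y)/p_{11}$. By Eq.~\eqref{eq:astroid}, the replacement therefore moves each endpoint by at most
\[
\Bigl\{\Bigl(\sum_{x\ge1}P(X=x)^3\Bigr)^{2/3}+\Bigl(\sum_{y\ge1}P(Y=y)^3\Bigr)^{2/3}\Bigr\}^{3/2}.
\]

\section{Conclusion}\label{sec:concl}

Two tie probabilities suffice to bound the attainable range of Spearman's rho from both sides, and each
endpoint of the range constrains the other. Zero inflation is the extreme case for heavy ties, while interlacing
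atoms do more damage for light ties. Two points remain open. We have not determined the exact boundary between
the points in Theorem~\ref{thm:region}(c). We also do not know the smallest common mass at zero for which zero
inflation is extremal; it lies between $2-\sqrt2\approx0.586$ and $\varphi\approx0.618$.

\section*{Supplementary material}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

By Eq.~\eqref{eq:R}, the inequalities for $R$ are statements about configurations. We write
$t_\A=\sum_{I\in\A}|I|^3$ and $D=1-R(\A,\B)$. We often use $1-\varphi=\varphi^2$ and $1-2\varphi^2=\varphi^3$.

\section{Chains and first-order conditions}

Let $e_\A(u)=u-\mu_\A(u)$. Integrating over each atom gives $12\int ue_\A=12\int e_\A^2=t_\A$. Hence
\begin{equation}\label{eq:D}
D=t_\B+12\int_0^1e_\A\mu_\B=t_\A+t_\B+\sum_{I\in\A,\,J\in\B}\kappa(I,J),\qquad
\kappa(I,J)=-12\int_{I\cap J}e_\A e_\B .
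\end{equation}
Let $I$, $J$ and $I\cap J$ have lengths $a$, $b$ and $d$. If $J\subseteq I$, then $\kappa=-b^3$. If the atoms
overlap or touch and neither contains the other, direct integration gives
\begin{equation}\label{eq:kappa}
\kappa=3d(a-d)(b-d)-d^3=\frac{3(a^2+b^2)w-w^3}{4}-\frac{a^3+b^3}{2},
\end{equation}
where $w=a+b-2d$ is twice the distance between their midpoints. In particular, $D$, $t_\A$ and $t_\B$ are
invariant under translation and homogeneous of degree three.

These three quantities are continuous functions of $e_\A,e_\B\in L^2$. It is therefore enough to prove our
inequalities for finite configurations. For the same reason, any continuous function of $(D,t_\A,t_\B)$ has a
maximum over the configurations with at most $n$ atoms per family, since the endpoints range over a compact set
once empty atoms are allowed.

A finite configuration is a \emph{chain} if no atom is contained in another and the closure of the union of the
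atoms is an interval $[0,\ell]$. By Eq.~\eqref{eq:D}, deleting an atom contained in another leaves $D$ unchanged.
So does closing an uncovered gap by a translation. Thus every finite configuration can be replaced by a chain
with the same $D$ and no larger $t_\A,t_\B$.

List the atoms of a chain from left to right, with lengths $a_1,\dots,a_m$ and midpoints
$(1+c_1)/2<\dots<(1+c_m)/2$. No point lies in three atoms, so only consecutive atoms overlap. With
$w_i=c_{i+1}-c_i$, Eq.~\eqref{eq:kappa} gives
\begin{equation}\label{eq:chain}
4D=2a_1^3+2a_m^3+\sum_{i=1}^{m-1}\bigl\{3(a_i^2+a_{i+1}^2)w_i-w_i^3\bigr\}.
\end{equation}

A \emph{contraction} of a chain is the following motion, run for a short time. Each endpoint of each atom moves
into that atom at a constant nonnegative speed. The ends of the ambient interval $[0,1]$ move inwards at constant
nonnegative speeds, slowly enough that it still contains all atoms. The ambient interval, of length $L$, is then
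rescaled to $[0,1]$, which divides $D$, $t_\A$ and $t_\B$ by $L^3$. The admissible vectors of speeds form a convex
cone. Disjoint atoms stay disjoint and no nesting is created, so the right derivatives of $D$, $t_\A$ and $t_\B$
at time zero are linear on this cone. We call the chain \emph{stationary} for $(\lambda_\A,\lambda_\B)$ if
\[
\Gamma=D-\lambda_\A t_\A-\lambda_\B t_\B
\]
has a nonpositive derivative along every contraction.

\begin{lemma}\label{lem}
A stationary chain with $\Gamma>0$ has $\ell=1$. Suppose also that $m\ge2$. Let the first or last atom have
length $a$, and let $\lambda\in\{\lambda_\A,\lambda_\B\}$ be the multiplier of its family. Let it overlap its
neighbor in length $d\ge0$, and let the neighbor have length $d+z$. Then $a+z\le1$ and
\begin{align}
\Gamma&\le(1-\lambda)a^2+dz,\label{eq:c1}\\
d&\le a-\frac{\lambda a^2}{a+z}.\label{eq:c2}
\end{align}
If the first and last atoms both belong to $\B$, then
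\begin{equation}\label{eq:c3}
\lambda_\A\sum_{I\in\A}|I|\le1-\frac{a_1+a_m}{2}.
\end{equation}
\end{lemma}

\begin{proof}
All moving points below have unit speed. If $\ell<1$, moving only the right end of the ambient interval gives
the derivative $3\Gamma>0$. Hence $\ell=1$. The end atom and its neighbor together cover length $a+z$, so
$a+z\le1$.

Move the outer endpoint of the end atom together with the end of the ambient interval. By Eq.~\eqref{eq:kappa},
the derivative is $3\Gamma-3(1-\lambda)a^2-3dz$, which gives Eq.~\eqref{eq:c1}.

If $d>0$, move only the inner endpoint of the end atom, so that $a$ and $d$ both decrease. The derivative is
$-3\{(1-\lambda)a^2+a(z-d)-dz\}$, which gives Eq.~\eqref{eq:c2}. If $d=0$, then Eq.~\eqref{eq:c1} forces
$\lambda<1$, and Eq.~\eqref{eq:c2} is immediate.

Finally, move both endpoints of an atom $(u,v)\in\A$. The first formula in Eq.~\eqref{eq:D} gives the derivative
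$6(v-u)\{\lambda_\A(v-u)-\mu_\B(v-)+\mu_\B(u+)\}$. So $\lambda_\A(v-u)\le\mu_\B(v-)-\mu_\B(u+)$. Since $\mu_\B$ is
nondecreasing, the right sides add up to at most $\mu_\B(1-)-\mu_\B(0+)=1-(a_1+a_m)/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:basic}}

\subsection{The endpoints}

On each atom of $\A$, the function $e_\A$ is increasing with integral zero, while $\mu_\B$ is nondecreasing. Hence
$\int e_\A\mu_\B\ge0$ and $D\ge t_\B$. By symmetry $D\ge t_\A$. Equality in $D\ge t$ holds for $\rmax$ in
Eq.~\eqref{eq:zi}.

For the upper bound, we may assume that the configuration is finite and has no nested atoms. List the pair of
lengths $(|I|,|J|)$ for each overlapping $I\in\A$ and $J\in\B$. Add $(|I|,0)$ for each endpoint of an atom $I\in\A$
that lies in no atom of $\B$, and add $(0,|J|)$ in the symmetric case. Each atom then appears exactly twice. Since
$3r^2w-w^3\le2r^3$ for $r,w\ge0$, Eqs.~\eqref{eq:D} and~\eqref{eq:kappa} give
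\[
D\le\frac12\sum_{(a,b)}(a^2+b^2)^{3/2}\le\bigl(t_\A^{2/3}+t_\B^{2/3}\bigr)^{3/2}.
\]
The last step is Minkowski's inequality with exponent $3/2$.

For sharpness, put $r=\sqrt{a^2+b^2}$ and alternate $n$ atoms of length $a$ with $n$ atoms of length $b$, with
all overlaps equal to $d=(a+b-r)/2$. Atoms of the same family are disjoint, because $2d\le\min\{a,b\}$. After
scaling $a$ and $b$ down, the configuration fits into $(0,1)$. It has $t_\A/t_\B=(a/b)^3$ and
$D\ge(n-\frac12)r^3$, while the upper bound equals $nr^3$.

\subsection{The width}

Let $\A=\A_F$ and $\B=\A_G$, and put $\Delta_\A(u)=\mu_\A(1-u)-\mu_\A(u)\ge0$ for $0<u<1/2$. By Eq.~\eqref{eq:R},
\begin{equation}\label{eq:W}
\rmax-\rmin=12\int_0^{1/2}\Delta_\A(u)\Delta_\B(u)\,du .
\end{equation}
The points $u$ and $1-u$ lie in the same atom of $\A$ exactly for $u$ in an interval $(u_\A,1/2)$, possibly
empty, and $\Delta_\A$ vanishes there. By symmetry, assume $u_\A\le u_\B$. For $u<u_\B$, some $v\in[u,1-u]$ lies in
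no atom of $\B$. Then $\mu_\B(u)\le(u+v)/2$ and $\mu_\B(1-u)\ge(v+1-u)/2$, so $\Delta_\B(u)\ge(1-2u)/2$. Therefore
\[
\rmax-\rmin\ge6\int_0^{1/2}\Delta_\A(u)(1-2u)\,du=1-t_\A\ge1-t .
\]
The equality here is Eq.~\eqref{eq:W} with $\B$ empty, in which case the width is $2(1-t_\A)$. That case also
attains the upper bound in Eq.~\eqref{eq:width}, which follows from $R\le1-t$. Two equal Bernoulli margins with
parameter $\eta\le1/2$ have width $3\eta$ and $1-t=3\eta(1-\eta)$. Letting $\eta\to0$ shows that the lower bound is
sharp. \qed

\section{Proof of Theorem~\ref{thm:circ}}

Put
\[
k=\frac{q^2}{1-q^2},\qquad\varepsilon=1-k,\qquad\lambda=\frac q{1-q^2},\qquad\gamma=\frac{\varepsilon^2}{1+k}.
\]
Then $\varphi\le k<1$, $\lambda^2=k(1+k)\ge1$ and $\gamma\ge\varepsilon^2/2$. Multiplying by $\lambda$ turns
Eq.~\eqref{eq:main} into
\[
\Gamma=D-\lambda(t_\A+t_\B)\le\gamma .
\]
We write $\gamma-\Gamma$ as a sum with one term per atom. Telescoping identities with a sine sequence as the
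case of equality are familiar from discrete Wirtinger inequalities, such as those of \citet{FTT55}. The identity
needed here is cubic, and its two boundary terms require Lemma~\ref{lem}.

\subsection{A telescoping identity}

Consider a chain with $\ell=1$ and $m\ge2$, so that $c_1=a_1-1$ and $c_m=1-a_m$. For $1\le i<m$, set
\[
s_i=c_{i+1}-kc_i=w_i+\varepsilon c_i,\qquad s'_{i+1}=kc_{i+1}-c_i=w_i-\varepsilon c_{i+1}.
\]
When the cubes are expanded, the mixed terms cancel in
\[
\frac{s_i^3+(s'_{i+1})^3}{\lambda^2}-w_i^3=\frac{\varepsilon^2}{k}\,(c_{i+1}^3-c_i^3).
\]
Define
\[
g(s,a)=\frac{s^3}{\lambda^2}-3a^2s+2\lambda a^3=\frac{(s-\lambda a)^2(s+2\lambda a)}{\lambda^2},\qquad
V_i=3\varepsilon c_ia_i^2+\frac{\varepsilon^2}{k}c_i^3 .
\]
It follows that
\[
3(a_i^2+a_{i+1}^2)w_i-w_i^3-2\lambda(a_i^3+a_{i+1}^3)=V_{i+1}-V_i-g(s_i,a_i)-g(s'_{i+1},a_{i+1}).
\]
Summing over $i$ and using Eq.~\eqref{eq:chain}, we obtain
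\begin{equation}\label{eq:id}
4(\gamma-\Gamma)=\bigl[B(a_1)+g(s_1,a_1)\bigr]+\bigl[B(a_m)+g(s'_m,a_m)\bigr]
+\sum_{i=2}^{m-1}\bigl[g(s_i,a_i)+g(s'_i,a_i)\bigr],
\end{equation}
where
\[
B(a)=2\gamma-2(1-\lambda)a^3-3\varepsilon(1-a)a^2-\frac{\varepsilon^2}{k}(1-a)^3 .
\]
With $\omega=1-2q^2=\varepsilon(1-q^2)$, collecting powers of $a$ gives
\begin{align*}
q^2(1-q^2)B(a)&=(1-3q^2+2q^3)a^3-3\omega(1-q^2)a^2+3\omega^2a-\omega^3\\
&=\{(1-q)a-\omega\}^2\{(1+2q)a-\omega\}.
\end{align*}
Equivalently,
\begin{equation}\label{eq:B}
B(a)=\frac{\varepsilon^3}{\lambda^2}\Bigl(\frac a{a^*}-1\Bigr)^2\Bigl(\frac a{a_*}-1\Bigr),\qquad
a^*=\varepsilon(1+q),\qquad a_*=\frac{\varepsilon(1-q^2)}{1+2q}<a^* .
\end{equation}

\subsection{The inequality}

Maximize $\Gamma$ over the configurations with at most $n$ atoms per family, and suppose that the maximum is at
least $\gamma$. Some maximizer is a chain, and any maximizing chain is stationary for $(\lambda,\lambda)$. It has
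$m\ge2$, because a single atom gives $\Gamma\le0$. It has $\ell=1$ by Lemma~\ref{lem}. We show that every bracket
in Eq.~\eqref{eq:id} is nonnegative, which proves $\Gamma\le\gamma$.

For $1<i<m$, put $\bar s_i=(s_i+s'_i)/2=(c_{i+1}-c_{i-1})/2>0$. Then
\[
g(s_i,a_i)+g(s'_i,a_i)=2g(\bar s_i,a_i)+\frac{3\bar s_i(s_i-s'_i)^2}{2\lambda^2}\ge0,
\]
with equality only if $s_i=s'_i=\lambda a_i$.

Now consider the first atom and write $a=a_1$. In the notation of Lemma~\ref{lem}, $w_1=a+z-d$, and
Eq.~\eqref{eq:c2} says that $dz\le(1-\lambda)a^2+a(z-d)$. Inserting this into Eq.~\eqref{eq:c1} gives
\[
\varepsilon^2/2\le\Gamma\le aw_1-(2\lambda-1)a^2\le aw_1-\lambda a^2 .
\]
Since $s_1\ge w_1-\varepsilon$, we get
\begin{equation}\label{eq:s1}
s_1-\lambda a\ge\frac{\varepsilon^2}{2a}-\varepsilon .
\end{equation}
In particular $s_1\ge a+\varepsilon^2/(2a)-\varepsilon\ge(\sqrt2-1)\varepsilon>0$, so $g(s_1,a)\ge0$.

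If $a>a_*$, then $B(a)\ge0$ too. The first bracket is then nonnegative, and it vanishes only if $a=a^*$ and
$s_1=\lambda a$.

If $a\le a_*$, put $\xi=a/a_*\in(0,1]$. We have $\varepsilon/a_*\ge(1+2\varphi)/\varphi>3.6$, so
Eq.~\eqref{eq:s1} gives $s_1-\lambda a\ge\varepsilon(1.8/\xi-1)>0$. Together with Eq.~\eqref{eq:B}, this yields
\[
B(a)+g(s_1,a)\ge\frac{\varepsilon^3}{\lambda^2}\Bigl\{\Bigl(\frac{1.8}{\xi}-1\Bigr)^3-(1-\xi)\Bigr\}>0 .
\]
Indeed, the cube is at least $1$ for $\xi\le0.9$, and at least $0.512$ for $0.9\le\xi\le1$.

Reflecting the chain turns $(a_m,s'_m)$ into $(a_1,s_1)$, so the same conclusions hold for the last atom.

\subsection{The case of equality}

Let $\Gamma=\gamma$. No atom is contained in another, since deleting it would increase $\Gamma$.

We first show that the number of atoms is finite. Otherwise, after a reflection if needed, there is a point $u$
such that every interval $(u,u+\delta)$ contains infinitely many atoms. No atom contains such an interval. Choose
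$\delta$ with $6\delta^2<\gamma$ and an atom $J=(v,v')\subset(u,u+\delta)$, and put $\eta=v-u>0$. Delete all atoms
that meet $(u,v)$. They lie in $(u,v')$, and they overlap no remaining atom other than $J$, because no point lies
in three atoms.

For each overlapping pair that is lost, with $I$ to the left of $K$, Eq.~\eqref{eq:kappa} gives
$\kappa\le3\delta^2|I\setminus K|$, and $I\setminus K\subset(u,v]$. Each atom is the left member of at most one
pair, so these terms add up to at most $6\delta^2\eta$. As $\lambda\ge1$, the deletion lowers $\Gamma$ by at most
this amount. Close the gap $(u,v)$, rescale, and apply the inequality just proved. We obtain
$\gamma-6\delta^2\eta\le\gamma(1-\eta)^3\le\gamma-\gamma\eta$, a contradiction.

The configuration is thus finite. Closing its gaps gives a maximizing chain, which has $\ell=1$, so there were no
gaps. All brackets in Eq.~\eqref{eq:id} vanish. Hence $a_1=a_m=a^*$ and
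\[
c_{i+1}=kc_i+\lambda a_i,\qquad\lambda a_{i+1}=kc_{i+1}-c_i\qquad(1\le i<m).
\]
Write $k=\cos\theta=\cos^2\alpha$ with $\theta,\alpha\in(0,\pi/2)$, so that $\lambda=\sin\theta\cot\alpha$. The
recursion says that the vector $(-c_i,\,a_i\cot\alpha)$ is rotated by $\theta$ at each step. The initial values
$a_1=\varepsilon(1+q)$ and $c_1=a_1-1$ then give
\[
c_i=-\frac{\cos\alpha\cos\psi_i}{\cos(\theta/2)},\qquad a_i=\frac{\sin\alpha\sin\psi_i}{\cos(\theta/2)},\qquad
\psi_i=\alpha+(i-\tfrac12)\theta .
\]
All $a_i$ are positive, so all $\psi_i$ lie in $(0,\pi)$. The condition $(c_m,a_m)=(-c_1,a_1)$ now means
$\psi_1+\psi_m=\pi$, which is Eq.~\eqref{eq:angles}. Thus $q=q_m$, and the endpoints $(1+c_i\mp a_i)/2$ are those
in Eq.~\eqref{eq:circ}. Consecutive atoms overlap, so the two families alternate. Conversely, for the circular
configuration and $q=q_m$, every bracket in Eq.~\eqref{eq:id} vanishes. \qed

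\section{Proof of Theorem~\ref{thm:zi}}

The statement on equality is Eq.~\eqref{eq:zi}. For the inequality, it suffices to take
$p_1=\max\{\varphi,t_\A^{1/3}\}$ and $p_2=\max\{\varphi,t_\B^{1/3}\}$. With $\bar p_i=1-p_i$, we must show that
\[
\Theta=D-1+3\bar p_1\bar p_2\le0 .
\]
Suppose that the maximum of $\Theta$ over the configurations with at most $n$ atoms per family is positive. Since
$\Theta$ is nonincreasing in $t_\A$ and $t_\B$, the maximum is attained by a chain. As $D\le1$, this chain has
$p_1,p_2<1$. If $t_\A,t_\B\le\varphi^3$, then Theorem~\ref{thm:circ} with $q=\varphi$ gives
$R\ge3\varphi-6\varphi^3=3(1-\varphi)^2$, that is, $\Theta\le0$. By symmetry, we may therefore assume
$t_\A>\varphi^3$.

We claim that the chain is stationary for
\[
\lambda_\A=\bar p_2/p_1^2\qquad\text{and some}\qquad\lambda_\B\in[0,\ \bar p_1/p_2^2].
\]
If $t_\B\ne\varphi^3$, this follows by differentiating $\Theta$. If $t_\B=\varphi^3$, then $\Theta$ is locally the
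minimum of two smooth functions of $(D,t_\A,t_\B)$, obtained by putting $p_2=\varphi$ and $p_2=t_\B^{1/3}$. The pairs
of their derivatives along contractions form a convex cone in $\mathbb R^2$ that misses the open positive quadrant.
By separation, some fixed convex combination of the two derivatives is nonpositive along all contractions. This
proves the claim.

Both multipliers lie in $[0,1]$, because $p_1,p_2\ge\varphi$. From $\Theta>0$ we get
\begin{equation}\label{eq:G0}
\Gamma>1-3\bar p_1\bar p_2-p_1\bar p_2-\lambda_\B p_2^3\ \ge\ p_1p_2-2\bar p_1\bar p_2=:\Gamma_0>0 .
\end{equation}
Lemma~\ref{lem} gives $\ell=1$, and then $m\ge2$ because $p_1,p_2<1$. If $t_\B>\varphi^3$, the roles of the two
families can be exchanged. Hence it is enough to exclude the following two cases.

\subsection{An end atom belongs to $\A$}

Apply Lemma~\ref{lem} to this atom, with $\lambda=\lambda_\A$ and $a\le p_1$. Let
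\[
f(v)=(1-\lambda)v^2+(v-\bar p_2)(1-v).
\]
This function is concave, with $f(p_1)=\Gamma_0$ and
$f'(p_1)=1-\bar p_2(2/p_1-1)\ge1-\sqrt5\,\varphi^2>0$. So $f\le\Gamma_0$ on $[0,p_1]$. We show that
$(1-\lambda)a^2+dz\le\Gamma_0$, which contradicts Eqs.~\eqref{eq:c1} and~\eqref{eq:G0}.

If $d=0$, the left side is at most $(1-\lambda)p_1^2\le f(p_1)$. So let $d>0$. The neighbor then belongs to $\B$,
and $d+z\le p_2$.

Suppose that $z\le\bar p_1$. The right side of Eq.~\eqref{eq:c2} is nondecreasing in $a$ and in $z$, since
$0\le\lambda\le1$. Hence $d\le p_1-\lambda p_1^2=p_1-\bar p_2$, and $(1-\lambda)a^2+dz\le f(p_1)$.

Suppose that $z>\bar p_1$, and put $v=1-z<p_1$. Then $a\le v$ and $d\le v-\bar p_2$, so
$(1-\lambda)a^2+dz\le f(v)\le\Gamma_0$.

\subsection{Both end atoms belong to $\B$, and $t_\B\le\varphi^3$}

Here $p_2=\varphi$. Write $p=p_1=\varphi+\delta$ and $\lambda=\lambda_\B$, and apply Lemma~\ref{lem} to the shorter
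end atom. Since $2a^3\le\varphi^3<1/4$, we have $d\le a<1/2$. If $d>0$, the neighbor belongs to $\A$ and
$z\le p-d$. In all cases, Eqs.~\eqref{eq:c1} and~\eqref{eq:G0} give
\begin{equation}\label{eq:Z}
Z<\lambda\varphi^3+(1-\lambda)a^2+d(p-d),\qquad
Z:=1-\varphi^2(3-2p)=\varphi^3+\varphi^5+2\varphi^2\delta .
\end{equation}

The right side of this inequality is at most $(1+p^2)/4$. The function $Z-(1+p^2)/4$ is concave in $p$. It is
positive at $p=1$, and also at $p=2/3$, where $Z>0.363>13/36$. Hence $p<2/3$.

Next, $\sum_{I\in\A}|I|\ge t_\A^{1/3}=p$ and $\lambda_\A=\varphi^2/p^2$. So Eq.~\eqref{eq:c3} gives
\[
a\le1-\varphi^2/p\le\varphi^2+\delta<0.431,
\]
and in particular $(1+\varphi^4)a^2<\varphi^3$. Bounding two concave quadratics by their tangents at
$a=\varphi^2$ and $d=\varphi^3$, we have
\[
a-a^2\le\varphi^3+\varphi^3(a-\varphi^2),\qquad d(\varphi-d)\le\varphi^5+\varphi^4(d-\varphi^3).
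\]
By Eq.~\eqref{eq:c2} and $a+z\le1$, the first bound gives
$d\le a-\lambda a^2\le\varphi^3+\varphi^3\delta+(1-\lambda)a^2$. By the second, the right side of the inequality in
Eq.~\eqref{eq:Z} is at most
\[
\lambda\varphi^3+(1-\lambda)(1+\varphi^4)a^2+\varphi^5+(\varphi^7+d)\delta
\ \le\ \varphi^3+\varphi^5+(\varphi^7+\tfrac12)\delta\ \le\ Z,
\]
because $\varphi^7+\frac12<0.54<2\varphi^2$. This contradiction completes the proof. \qed

\section{Proof of Theorem~\ref{thm:region}}\label{sec:pf4}

Define $L_q(t)=(3q^2-4q^4-2qt)/(1-q^2)$. In the notation of the proof of Theorem~\ref{thm:circ},
$L_q(t)=1-\gamma-2\lambda t$. Direct calculation gives
\begin{equation}\label{eq:L}
\frac{\partial L_q(t)}{\partial q}=\frac{2(1+q^2)}{(1-q^2)^2}\{\sigma(q)-t\},\qquad
L_q\bigl(\sigma(q)\bigr)=\frac{3q^2(4q^2-1)}{1+q^2}.
\end{equation}
Hence $\Psi(1-t)=\max\{L_q(t):\varphi\le q\le1/\sqrt2\}$ for $0\le t\le\varphi^3$.

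\subsection{Necessary conditions}

Let $[-y,x]$ be the attainable range of $(F,G)$. Theorem~\ref{thm:basic} gives $t_F,t_G\le1-x$. If $x=1-p^3$ with
$p\ge\varphi$, then $y\ge\Psi(x)$ by Theorem~\ref{thm:zi}. If $x=1-\sigma(q)$ with $\varphi<q<1/\sqrt2$, then
Theorem~\ref{thm:circ} gives $y\ge L_q(1-x)=\Psi(x)$. If $x=1$, both margins are continuous and $y=1$. This
proves (a).

Suppose that $y=\Psi(x)$ in the second case. Then $t_F=t_G=1-x$ and $q=q_m$ for some $m\ge3$, and
$(\A_F,1-\A_G)$ is circular of order $m$. Also
\[
12\int_0^1(\mu_{\A_F}-\mu_{\A_G})^2=(1-t_F)+(1-t_G)-2x=0,
\]
so $\A_F=\A_G$. The reflection $u\mapsto1-u$ therefore exchanges the two families of the circular configuration.
As it maps $I_i$ to $I_{m+1-i}$, the order $m$ is even. This proves the first part of (d).

\subsection{Constructions}

Suppose that two margins with the same finite family $\A$ have the range $[-y_0,x]$, so that $x=1-t_\A$. Shrink
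the atoms of the second margin continuously to their midpoints. They stay inside the atoms of the first, so $\rmax$
remains equal to $x$, while $-\rmin$ moves continuously from $y_0$ to $x$. Thus $[-y,x]$ is an attainable range for
every $y\in[y_0,x]$. It remains to choose $\A$.

For (b), take $\A=\{(0,p)\}$ and use Eq.~\eqref{eq:zi}.

For (c), take $\A=\{I_1,I_3,\dots,I_{m-1}\}$, so that $(\A,1-\A)$ is circular. By Theorem~\ref{thm:circ},
$y_0\ge L_q(t_\A)$ for all $q\in[\varphi,1/\sqrt2)$, with equality at the interior point $q_m$. Then
Eq.~\eqref{eq:L} gives $t_\A=\sigma(q_m)$ and $y_0=\Psi(x)$.

For (d), write $x=1-p^3$ with $0<p<\varphi$. If $p\le2-\sqrt2$, take one atom of length $p$ with right endpoint
$(1+d)/2$, where $d=(1-1/\sqrt2)p$. It fits into $(0,1)$ because $2p-d\le1$, and it overlaps its reflection in
length $d$. This is the unique overlap that maximizes Eq.~\eqref{eq:kappa} for $a=b=p$, and it gives
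$y_0=1-(1+\sqrt2)p^3$. Choose $q$ with $2\lambda=1+\sqrt2$. Then $k=0.8065\ldots$ and
\[
y_0-\Psi(x)\le y_0-L_q(p^3)=\gamma<0.021 .
\]
If $2-\sqrt2<p<\varphi$, take $\A=\{(0,p)\}$. Then
\[
y_0-\Psi(x)\le y_0-L_\varphi(p^3)=3(1-p)^2+2p^3-3\varphi+4\varphi^3 .
\]
The last expression decreases in $p$ for $p<\varphi$, and it is less than $0.007$ at $p=2-\sqrt2$.

Finally, the two inequalities with constant $2\sqrt2$ follow from Eq.~\eqref{eq:astroid}. Along the sequence in
(c), we have $(1-\Psi(x))/(1-x)\ge2q_m/(1-q_m^2)\to2\sqrt2$, so the constant is optimal. \qed

\section{Proof of Proposition~\ref{prop:tau}}

Under the comonotone coupling no pair of observations is discordant, and under the countermonotone coupling none
is concordant. Hence $\tau^{\max}$ and $-\tau^{\min}$ are both of the form
\[
1-p_1^2-p_2^2+S,\qquad S=\sum_{I\in\A,\,J\in\B}|I\cap J|^2,
\]
for the two configurations in Eq.~\eqref{eq:R}. Clearly $S\le\min\{p_1,p_2\}^2$, which is the upper bound.

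For the lower bound we may assume $p_1,p_2>0$. Let $f_\A$ equal $|I|/p_1$ on each $I\in\A$ and vanish elsewhere,
and define $f_\B$ likewise with $p_2$. Both functions take values in $[0,1]$, so $(1-f_\A)(1-f_\B)\ge0$. By the
Cauchy--Schwarz inequality,
\[
p_1+p_2-1=\int_0^1(f_\A+f_\B-1)\le\int_0^1f_\A f_\B=\sum_{I,J}|I\cap J|\,\frac{|I|\,|J|}{p_1p_2}\le\sqrt S .
\]
This proves the lower bound.

If $\tau^{\max}=1-p^2$, then $p_1,p_2\le p$. The lower bound is nonincreasing in $p_1$ and $p_2$, so
$-\tau^{\min}\ge1-2p^2+(2p-1)_+^2$. Equality holds for $\A_F=\A_G=\{(0,p)\}$. Shrinking the atom of $G$ as in
Section~\ref{sec:pf4} keeps $\tau^{\max}$ fixed and gives every larger value of $-\tau^{\min}$ up to $1-p^2$. \qed

\end{document}
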